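# SIEVE-BASED MINIMAX ESTIMATION AND EXTRAPOLATION FOR ALMOST PERIODIC STOCHASTIC PROCESS MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A point process with intensity $\lambda(t)Y(t)$ is observed on $[0,T]$. The process $Y$ is observable and bounded away from zero, and $\lambda$ is uniformly almost periodic with unknown frequencies. We consider bounded classes of such functions, defined by a modulus of smoothness and by the spacing of almost periods, both subject to doubling conditions. For $1\le p\le2$ and every $H\ge T$ we find, up to constant factors, the minimax $L^p$ risk of estimating $\lambda$ on $[0,H]$. The lower bound assumes that $Y$ is noninformative and has bounded mean. One estimator, using only a bound on $\lambda$ and the order of the modulus, attains this risk for all classes and horizons. For power-law classes of smoothness at most one and $H=T^\kappa$ we also find the order of the uniform risk. The results carry over to the drift of a stochastic differential equation.

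**1. Introduction.** Consider a point process $N$, adapted to a filtration $\{F_t\}$, with stochastic intensity
$$\lambda(t)Y(t), \tag{1.1}$$
where $Y$ is observable and predictable and $\lambda\ge0$ is an unknown function. Alongside it we consider the equation
$$dX(t)=\lambda(t)a(t,X)\,dt+dW(t), \tag{1.2}$$
with a known nonanticipative functional $a$ and a Wiener process $W$. In either case the data are one trajectory on $[0,T]$.

For a bounded continuous function $\lambda$ on the line put
$$\rho(s)=\sup_t|\lambda(t+s)-\lambda(t)|,\qquad \eta_\lambda(\ell)=\sup_x\inf_{x\le s\le x+\ell}\rho(s).$$
Bohr's definition says that $\lambda$ is *uniformly almost periodic* (UAP) if $\eta_\lambda(\ell)\to0$ as $\ell\to\infty$ (see [2]). The inverse of $\eta_\lambda$ is the *inclusion length* of the almost periods. For UAP $\lambda$ the function $\rho$ is even, subadditive and continuous. For a fixed integer $q\ge1$, let $\omega_\lambda(h)$ be the supremum of the absolute $q$-th differences of $\lambda$ with steps at most $h$. Errors will be measured by
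$$\|g\|_{p,H}=\Big(H^{-1}\int_0^H|g|^p\Big)^{1/p},\qquad \|g\|_{\infty,H}=\sup_{[0,H]}|g|.$$
Thus $H=T$ corresponds to estimation and $H>T$ to extrapolation.

Leśkow [11] proposed a sieve maximum likelihood estimator for these models and studied its consistency in the norm $\lim_{H\to\infty}\|\cdot\|_{1,H}$. His sieve is built from a countable list of periods given in advance, and no rate is obtained. The question behind that work is how accurately, and how far ahead, $\lambda$ can be learned when its frequencies are unknown.

Quantitative answers are available for finitely many periods or frequencies. A single frequency can be estimated at the rate $T^{-3/2}$ ([10], [22]). One unknown period is treated in [3], [6], [8] and [9], and several periods in [7]. Shao and Lii [18] and Chen, Lee and Negahban [4] estimate Poisson intensities that are finite sums of separated sinusoids. Ostrovskii [15] dispenses with separation in Gaussian noise and comes within logarithmic factors of the minimax risk on the observed window. For general almost periodic sequences, Lev, Peled and Peres [12] prove exact recovery from an infinite noisy record. The growth of the inclusion length has been studied in a deterministic setting by Naito [14] and Anikushin [1]. We know of no earlier minimax rate for classes defined by it.

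Our main result concerns the bounded UAP functions with $\omega_\lambda\le\omega$ and $\eta_\lambda\le\eta$. Under conditions (A.1)–(A.3) below, the minimax risk in $\|\cdot\|_{p,H}$, $1\le p\le2$, has for all $H\ge T$ the exact order
$$\min\Big\{1,\ e(T)+\frac HT\big(T^{-1/2}+\eta(T)\big)\Big\},\qquad e(T)=\inf_{0<h\le1\le\ell}\Big\{\omega(h)+\eta(\ell)+\sqrt{\frac{\ell}{hT}}\Big\}. \tag{1.3}$$
It is attained without knowledge of $\omega$, $\eta$ or $H$. Every nonnegative UAP function lies in a class of this kind. The term $e(T)$ is already forced by functions with one known period, so on $[0,T]$ ignorance of the frequencies costs only a constant factor.

For example, let $\omega(h)=Lh^\beta$, $\eta(\ell)=L\ell^{-1/D}$ and $d=D+1/\beta$. Then (1.3) becomes
$$\min\{1,\ T^{-1/(d+2)}+HT^{-3/2}+HT^{-1-1/D}\}. \tag{1.4}$$
For $D\le2$ the noise limits extrapolation to $H=o(T^{3/2})$. For $D>2$ the limit is $H=o(T^{1+1/D})$, and it would remain if $\lambda$ were observed without noise.

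The estimator repeats an estimated piece of $\lambda$ with an estimated almost period, in the spirit of Lorenz's method of analogues [13]. Its sieve uses the random Fourier features of Rahimi and Recht [16]. The main difficulty is to choose the almost period with parametric accuracy, although $\lambda$ is known only at a nonparametric rate. For this we borrow two devices from the theory of groups (see [19]): finding a doubling scale by pigeonholing, and measuring an element by the exit time of its multiples.

Section 2 proves (1.3), Section 3 treats the uniform norm, and Section 4 treats (1.2). We assume no mixing but, unlike [11], we require $Y$ or $|a|$ to be bounded away from zero.

**2. Minimax estimation in point process models.** Throughout, $0\le\lambda\le M$ and $T$ is sufficiently large. The letters $c,C$ denote positive constants independent of $T$, $H$ and $\lambda$. We assume:

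(A.1) $Y(t)\ge y_0$ for all $t$, where $y_0>0$ is a constant.

Put $Z(t)=\int_0^t dN/Y$ and $\xi(\psi)=\int\psi\,dZ-\int\psi\lambda\,dt$. If a bounded random function $\psi$ is $F_x$-measurable and vanishes outside $[x,T]$, then
$$\mathrm E(\xi(\psi)^2\mid F_x)\le C\!\int\!\psi^2,\qquad \mathrm E(e^{\xi(\psi)}\mid F_x)\le\exp\Big(C\!\int\!\psi^2\Big), \tag{2.1}$$
the latter provided $|\psi|\le1$. The first bound holds because the predictable variation is $\int\psi^2\lambda/Y$. The second holds because
$$\exp\Big\{\xi(\psi1_{[0,t]})-\int_0^t(e^{\psi/Y}-1-\psi/Y)\lambda Y\Big\}$$
is a positive local martingale. Our upper bounds use the model only through (2.1).

We now construct the sieve. Let
$$U=2\lfloor T/40\rfloor,\quad b=U^{-2},\quad \Gamma=b\mathbb Z,\quad I=[4U,6U),\quad J=[4U,5U).$$
The intervals $[t,t+b)$, $t\in\Gamma$, are called *cells*. We write $\|\cdot\|_I$ and $\|\cdot\|_J$ for root mean squares over $I$ and $J$. All ties are broken by a fixed rule.

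For dyadic $h\in[1/U,1]$ put
$$k_h=\sum_{j=1}^q(-1)^{j+1}\binom qj(jh)^{-1}1_{[0,jh]}.$$
Let $r=\lceil200\log U\rceil$, and let $\theta_1,\dots,\theta_r$ range over the multiples of $1/(100U)$ in $[0,2\pi/b]$. Define
$$A_\theta=\Big\{\tau\in\Gamma\cap[3U,4U]:\ r^{-1}\sum_{i=1}^r\cos(\theta_i\tau)\ge\tfrac12\Big\},$$
and let $S_\theta$ be a largest subset of $A_\theta$ with mutual distances at least $q$. For nonempty $S_\theta$, let $f_{\theta,h}$ be the function whose value on the cell $[t,t+b)\subset I$ is
$$|S_\theta|^{-1}\sum_{\tau\in S_\theta}\int k_h(u-t+\tau)\,dZ(u), \tag{2.2}$$
truncated to $[0,M]$. These functions form the sieve $K_T$. It is $F_{4U}$-measurable, and $\log|K_T|\le C\log^2T$.

Let $f$ minimize $\int_Ig^2\,dt-2\int_Ig\,dZ$ over $g\in K_T$. Our estimator is
$$\hat\lambda_T=\text{the }\hat\tau\text{-periodic function equal to }f\text{ on }[4U,4U+\hat\tau), \tag{2.3}$$
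where $\hat\tau\in[U/2,U]$ is specified in the proof below. Let $e_\lambda(T)$ be $e(T)$ with $\omega_\lambda,\eta_\lambda$ in place of $\omega,\eta$.

THEOREM 2.1. *Assume* (A.1). *The estimator $\hat\lambda_T$ depends only on the data, $q$ and $M$. For every UAP function $0\le\lambda\le M$ and all $H\ge T\ge T_0$,*
$$\mathrm E\|\hat\lambda_T-\lambda\|_{2,H}\le C\Big\{e_\lambda(T)+T^{-q/(2q+1)}+\frac HT\big(T^{-1/2}+\eta_\lambda(T/50)\big)\Big\},$$
*where $C$ and $T_0$ depend only on $q$, $M$ and $y_0$.*

The proof rests on two lemmas. The first concerns $f$ and the second the choice of $\hat\tau$.

LEMMA 2.2. *We have $\mathrm E\|f-\lambda\|_I\le C(e_\lambda(T)+T^{-1/2}\log T)$. Moreover, $\rho(u)\le Ce_\lambda(T)$ for $|u|\le b$.*

Proof. Fix a pair $h,\ell$ in the infimum defining $e_\lambda(T)$. If $h<2/U$ or $\ell>U/(q+2)$, then $\ell/(hT)\ge c$ and both bounds are trivial for this pair. Otherwise, round $h$ down to a dyadic number.

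Put $\lambda_h(t)=\int k_h(u)\lambda(t+u)\,du$. Up to sign, $\lambda-\lambda_h$ is the average of the $q$-th differences with steps in $[0,h]$, so $|\lambda-\lambda_h|\le\omega_\lambda(h)$. Also, $\lambda_h$ has Lipschitz constant at most $C/h$. Hence $\rho(u)\le2\omega_\lambda(h)+C/U$ for $|u|\le b$, which gives the second assertion.

Put $\varepsilon=\eta_\lambda(\ell)+2\omega_\lambda(h)+C/U$. Every interval of length $2\ell$ then contains a point $\tau\in\Gamma$ with $\rho(\tau)\le\varepsilon$.

Let $m(\tau)^2$ be the mean value over the line of $(\lambda(\cdot+\tau)-\lambda)^2$. It equals $2R(0)-2R(\tau)$, where the autocorrelation $R$ of $\lambda$ is continuous and positive definite. Exponentials of positive definite functions are positive definite. By Bochner's theorem there is therefore a random variable $\Theta$ with
$$\exp(-m(\tau)^2/4\varepsilon^2)=\mathrm E\cos(\Theta\tau).$$
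By Hoeffding's inequality, some sample of $r$ copies of $\Theta$ reproduces this expectation within $0.2$ at all $U^3+1$ points of $\Gamma\cap[3U,4U]$. Reducing the sample modulo $2\pi/b$ and rounding down to multiples of $1/(100U)$ adds an error of at most $0.04$. Since $m\le\rho$ and $e^{-1/4}>0.74$, the resulting $\theta$ satisfies, within $\Gamma\cap[3U,4U]$,
$$\{\rho\le\varepsilon\}\subset A_\theta\subset\{m\le3\varepsilon\}.$$
In particular, $|S_\theta|\ge\lfloor U/(2\ell+q)\rfloor\ge cT/\ell$.

Let $\tau\in A_\theta$ and $v=\lambda(\cdot-\tau)-\lambda$. Choose $s_i\in[3iU,3iU+U]$ with $\rho(s_i)\le\varepsilon$. The intervals $I+s_i$ are disjoint and their union has density $2/3$. On each of them the root mean square of $v$ is at least $\|v\|_I-2\varepsilon$. Thus
$$\|v\|_I\le2\varepsilon+\sqrt{3/2}\,m(\tau)\le6\varepsilon.$$

It follows that the deterministic part of (2.2) is within $C\varepsilon$ of $\lambda$ in $\|\cdot\|_I$. The kernels in (2.2) do not overlap, so by (2.1) the random part has second moment at most $C/(h|S_\theta|)$. Hence $g_0=f_{\theta,h}$ satisfies
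$$\mathrm E\|g_0-\lambda\|_I^2\le C(\varepsilon^2+\ell/(hT)).$$

Finally, the definition of $f$ gives
$$\int_I(f-\lambda)^2\le\int_I(g_0-\lambda)^2+2\xi((f-g_0)1_I).$$
Applying (2.1) to a small constant multiple of $(g-g_0)1_I$, summing over $g$, and using Jensen's inequality, we get
$$\mathrm E\max_{g\in K_T}\Big\{\xi((g-g_0)1_I)-\tfrac18\int_I(g-g_0)^2\Big\}\le C\log^2T.$$
Therefore $\mathrm E\|f-\lambda\|_I^2\le3\mathrm E\|g_0-\lambda\|_I^2+CT^{-1}\log^2T$. ∎

LEMMA 2.3. *Fix $\gamma>0$ and let $\sigma\ge T^{-1/2}$ be nonrandom. Let $\Phi$ be a nonempty family of at most $T^4$ functions, computed from the data on $[0,6U]$. Suppose that each $\varphi\in\Phi$ vanishes outside $J$, is constant on cells, and satisfies*
$$\int|\varphi|\le1,\qquad\int\varphi^2\le\sigma^2,\qquad\sup|\varphi|\le\sigma T^{-\gamma}.$$
*Put*
$$g_\varphi(x)=\int\varphi(t)\lambda(t+x)\,dt,\qquad\rho_\Phi(s)=\max_{\varphi\in\Phi}\sup_x|g_\varphi(x+s)-g_\varphi(x)|.$$
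*Then there are a statistic $\hat\tau\in[U/2,U]$ and a random variable $V\ge0$ with $\mathrm EV\le C\sigma$ such that*
$$\rho_\Phi(j\hat\tau)\le8\sigma T^{3\gamma}+C|j|\big(\eta_\lambda(U/2)+V\big)\quad\text{for all }j\in\mathbb Z. \tag{2.4}$$
*The constants depend only on $\gamma$, $M$ and $y_0$.*

Proof. The function $\rho_\Phi$ is even and subadditive, and $\rho_\Phi\le\rho\le2M$. Each $\varphi$ has total variation at most $2/b$, so $\rho_\Phi(u)\le2M/U$ for $|u|\le U^{-3}$. Put $\Gamma'=U^{-3}\mathbb Z$ and $\eta'=\eta_\lambda(U/2)+2M/U$. Subtracting an almost period and rounding gives the following property.

(R) For every real $x$, each closed interval of length at least $U/2$ with endpoints in $\Gamma'$ contains a point $x'\in\Gamma'$ with $\rho_\Phi(x-x')\le\eta'$.

In particular, some $\tau^*\in\Gamma'\cap[U/2,U]$ has $\rho_\Phi(\tau^*)\le\eta'$.

*Step 1: estimation of $\rho_\Phi$.* Put $\hat g_\varphi(x)=\int\varphi(t-x)\,dZ(t)$ and $\nu=\sigma T^\gamma$. Let $E\in F_{10U}$ be the event that $|\hat g_\varphi(x)-g_\varphi(x)|\le\nu$ for all $\varphi\in\Phi$ and $x\in\Gamma'\cap[2U,5U]$. Apply (2.1), given $F_{6U}$, to $\pm c\sigma^{-1}T^\gamma\varphi(\cdot-x)$ with $c$ small. Each of these at most $T^8$ inequalities fails with probability at most $2\exp(-c'T^{2\gamma})$. So $P(E^c)\le1/T$.

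For $s\in\Gamma'\cap[0,2U]$ define
$$\hat\rho(s)=\max\{|\hat g_\varphi(x+s)-\hat g_\varphi(x)|:\ \varphi\in\Phi,\ x\in\Gamma'\cap[2U,3U]\},$$
and let $(\varphi_s,x_s)$ attain the maximum. By (R), on $E$ we have
$$\rho_\Phi(s)-2\nu-2\eta'\le\hat\rho(s)\le\rho_\Phi(s)+2\nu. \tag{2.5}$$
Let $\tau_0$ minimize $\hat\rho$ on $\Gamma'\cap[U/2,U]$. Let $\mathcal T$ consist of the points of this set with $\hat\rho(\tau)\le\hat\rho(\tau_0)+3\nu$. Comparison with $\tau^*$ shows that, on $E$,
$$\rho_\Phi(\tau)\le3\eta'+7\nu\qquad(\tau\in\mathcal T). \tag{2.6}$$

*Step 2: definition of $\hat\tau$.* Let $B(\delta)=\{s\in\Gamma'\cap[0,U]:\hat\rho(s)\le\delta\}$, so that $1\le|B(\delta)|\le T^4$. Among the numbers $50^i\sigma T^{2\gamma}\le\sigma T^{3\gamma}$, $i=0,1,\dots$, choose $\delta$ to minimize $|B(50\delta)|/|B(\delta)|$. There are at least $\gamma\log T/\log50$ ratios, and their product is at most $T^4$. Hence
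$$|B(50\delta)|\le K|B(\delta)|,\qquad K=50^{4/\gamma}. \tag{2.7}$$

Put $B=B(\delta)$ and $B_1=\{s\in\Gamma'\cap[0,2U]:\hat\rho(s)\le10\delta\}$. For $s\in B_1$ let $z_s=x_s+8\tau_0\in[6U,11U]$, and define
$$G_s(v)=\frac1{|B|}\sum_{u\in B}g_{\varphi_s}(z_s+v+u),\qquad S(\tau)=\frac1{|B_1|}\sum_{s\in B_1}\max_{v\in B_1}|G_s(v+\tau)-G_s(v)|.$$
Let $\hat S$ be the same expression with $\hat g$ in place of $g$. We take for $\hat\tau$ a minimizer of $\hat S$ on $\mathcal T$. The stochastic integrals in $\hat S$ have $F_{10U}$-measurable integrands supported in $[10U,20U]\subset[0,T]$.

We include $2M/U+2M1_{E^c}$ in $V$, which settles (2.4) outside $E$. If $\eta'>\nu$, then (2.6) gives $\rho_\Phi(j\hat\tau)\le10|j|\eta'$ on $E$, and we are done. So assume $\eta'\le\nu$ and work on $E$. Then
$$\tau^*\in\mathcal T,\qquad|\hat\rho-\rho_\Phi|\le4\nu,\qquad\rho_\Phi\le10\nu\text{ on }\mathcal T,\qquad\delta\ge T^\gamma\nu\ge1000\nu.$$

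*Step 3: the noise in $\hat S$.* Let $B_2=\{w\in\Gamma'\cap[0,4U]:\rho_\Phi(w)\le20\delta\}$. This set contains $B_1$ and all points $v+u$ and $v+\tau+u$ with $v\in B_1$, $u\in B$, $\tau\in\mathcal T$. Split $[0,4U]$ into four intervals of length $U$. Subtracting its least element maps each part of $B_2$ into $B(50\delta)$. By (2.7),
$$|B_1|\le|B_2|\le4K|B|. \tag{2.8}$$

Put
$$V_0=\frac1{|B_1||B|}\sum_{s\in B_1}\sum_{w\in B_2}|\hat g_{\varphi_s}(z_s+w)-g_{\varphi_s}(z_s+w)|.$$
Then $|\hat S-S|\le2V_0$ throughout $\mathcal T$. By (2.8) and (2.1), conditionally on $F_{10U}$, we have $\mathrm E(V_01_E)\le CK\sigma$. No union bound is needed here, which is why no logarithm appears. We add $V_01_E$ to $V$. Since $S(\tau^*)\le\eta'$,
$$S(\hat\tau)\le\eta'+4V_0. \tag{2.9}$$

*Step 4: the exit time.* Let $k$ be the least positive integer with $\rho_\Phi(k\hat\tau)\ge7\delta$. If there is none, (2.4) holds. Otherwise $\rho_\Phi(j\hat\tau)\le7\delta+10\nu$ for $0\le j\le k$. For these $j$, use (R) to choose $v_j\in\Gamma'\cap[0,U]$ with $\rho_\Phi(j\hat\tau-v_j)\le\eta'$. Then $v_j\in B_1$.

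Take any $s\in v_k+B$. We have $\rho_\Phi(s-k\hat\tau)\le\delta+5\nu$. Thus $s\in B_1$ and $\hat\rho(s)\ge6\delta-9\nu$, so that
$$|g_{\varphi_s}(x_s+s)-g_{\varphi_s}(x_s)|\ge6\delta-11\nu.$$
Replacing the increment $s$ by $k\hat\tau$ costs at most $\delta+5\nu$. Moreover, $|G_s(v)-g_{\varphi_s}(x_s+v)|\le\delta+84\nu$ for every real $v$. Therefore
$$|G_s(k\hat\tau)-G_s(0)|\ge3\delta-184\nu\ge2\delta.$$

So $|G_s(j\hat\tau+\hat\tau)-G_s(j\hat\tau)|\ge2\delta/k$ for some $0\le j<k$. For this $j$,
$$|G_s(v_j+\hat\tau)-G_s(v_j)|\ge2\delta/k-2\eta'.$$
Such a bound holds for at least $|B|$ elements $s$ of $B_1$. By (2.8) and (2.9),
$$2\delta/k\le2\eta'+4K(\eta'+4V_0).$$
Division with remainder and subadditivity give $\rho_\Phi(j\hat\tau)\le8\delta(1+|j|/k)$ for all integers $j$. This proves (2.4). ∎

Proof of Theorem 2.1. Put $\sigma=U^{-1/2}$, $\gamma=1/(12q+6)$ and $\varepsilon_0=2M\sigma T^\gamma$. For $s\in\Gamma\cap[0,U]$ let $u_s=f(\cdot+s)-f$ on $J$. The family $\Phi$ of functions
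$$\frac{u_s1_J}{U\max(\|u_s\|_J,\varepsilon_0)}$$
satisfies the conditions of Lemma 2.3. We use the resulting $\hat\tau$ in (2.3).

Given a real $x$, put $v=\lambda(\cdot+x)-\lambda$. By Lemma 2.2 there is $s\in\Gamma\cap[0,U]$ with $\rho(x-s)\le\eta_\lambda(U)+Ce_\lambda(T)$. Then
$$\|u_s-v\|_J\le\Delta:=3\|f-\lambda\|_I+\eta_\lambda(U)+Ce_\lambda(T).$$
If $\|u_s\|_J\ge\varepsilon_0$, the corresponding $\varphi\in\Phi$ gives
$$\rho_\Phi(x)\ge\int\varphi v\ge\|u_s\|_J-\Delta\ge\|v\|_J-2\Delta.$$
Otherwise $\|v\|_J\le\varepsilon_0+\Delta$. In both cases
$$\|\lambda(\cdot+x)-\lambda\|_J\le\rho_\Phi(x)+2\Delta+\varepsilon_0. \tag{2.10}$$

The interval $[0,H]$ is covered by the blocks $[4U+j\hat\tau,4U+(j+1)\hat\tau)$ with $|j|\le CH/T$. The integral of $(\hat\lambda_T-\lambda)^2$ over block $j$ is at most $U\|f-\lambda(\cdot+j\hat\tau)\|_J^2$. By (2.10) and (2.4),
$$\|\hat\lambda_T-\lambda\|_{2,H}\le C\big\{\Delta+\sigma T^{3\gamma}+(H/T)(\eta_\lambda(U/2)+V)\big\}.$$
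Take expectations and use Lemma 2.2, together with $\sigma T^{3\gamma}\le CT^{-q/(2q+1)}$ and $U/2\ge T/50$. ∎

To show that this bound is optimal we add two assumptions.

(A.2) For $\lambda$ bounded away from zero, the law of the data has density $\exp\{\int_0^T(1-\lambda)Y\,dt+\int_0^T\log\lambda\,dN\}$ with respect to its law under $\lambda\equiv1$. Moreover, $\mathrm E_\lambda Y(t)$ is bounded uniformly in $t$ and $0\le\lambda\le M$.

(A.3) The function $\omega>0$ is nondecreasing on $(0,1]$, $\omega(0+)=0$, and $\omega(h)/h^q$ is nonincreasing. The function $\eta\ge0$ is nonincreasing on $[1,\infty)$, tends to zero, and satisfies $\eta(\ell)\le C\eta(2\ell)$.

Conditions (A.1) and (A.2) hold, for instance, if $Y$ is a predictable functional of $N$ lying between two positive constants.

Let $\mathcal B(\omega,\eta)$ consist of the UAP functions $0\le\lambda\le M$ with $\omega_\lambda\le\omega$ on $(0,1]$ and $\eta_\lambda\le\eta$ on $[1,\infty)$. Every UAP function $0\le\lambda\le M$ belongs to a class satisfying (A.3): take
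$$\omega(h)=h^q+\sup_{0<u\le1}\min(1,h/u)^q\omega_\lambda(u),\qquad\eta(\ell)=\sup_{x\ge1}\min(1,x/\ell)\eta_\lambda(x).$$
Define
$$R_p(T,H)=\inf_{\tilde\lambda}\sup_{\lambda\in\mathcal B(\omega,\eta)}\mathrm E_\lambda\|\tilde\lambda-\lambda\|_{p,H},$$
where the infimum is over all estimators based on $[0,T]$.

THEOREM 2.4. *Assume* (A.1)–(A.3). *For $1\le p\le2$, all large $T$ and all $H\ge T$, the risk $R_p(T,H)$ lies between two positive constant multiples of* (1.3). *The constants do not depend on $T$ or $H$, and $\hat\lambda_T$ attains the upper bound.*

Proof. By (A.3), $\eta(T/50)\le C\eta(T)$. Also $\omega(h)\ge\omega(1)h^q$, whence $e(T)\ge cT^{-q/(2q+1)}$. Since $0\le\hat\lambda_T\le M$, the upper bound follows from Theorem 2.1.

For the lower bound it suffices to take $p=1$. By (A.2), for $\lambda,\lambda'$ with values in $[M/4,M]$ the Kullback–Leibler divergence is
$$\mathrm E_\lambda\int_0^TY\big(\lambda\log(\lambda/\lambda')-\lambda+\lambda'\big)\,dt\le C\int_0^T(\lambda-\lambda')^2\,dt. \tag{2.11}$$
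When the divergence between two hypotheses is bounded, the average of the two risks in any seminorm is at least a constant times their distance ([21], Chapter 2). We treat the three terms of (1.3) in turn. Below, $c_0>0$ is a sufficiently small constant.

(i) Put $\varepsilon=e(T)/4$, which tends to zero. Let $h\le1$ be the largest dyadic number with $\omega(h)\le\varepsilon$, and $\ell\ge1$ the smallest with $\eta(\ell)\le\varepsilon$. The definition of $e(T)$ gives $\ell/h\ge4T\varepsilon^2$. Let $\chi\ge0$ be smooth, supported in $(0,1)$, with maximum $1$. For $\alpha\in\{0,1\}^{\ell/h}$ consider the $\ell$-periodic function given on $[0,\ell]$ by
$$M/2+c_0\varepsilon\sum_{0\le i<\ell/h}\alpha_i\chi(t/h-i). \tag{2.12}$$

Its modulus at $u$ is at most $Cc_0\varepsilon\min(1,u/h)^q$. This is at most $\omega(u)$, by (A.3) and $\omega(2h)>\varepsilon$. Its function $\eta_\lambda$ vanishes on $[\ell,\infty)$ and never exceeds $c_0\varepsilon$, while $\eta(x)\ge c\eta(\ell/2)>c\varepsilon$ for $1\le x<\ell$. So it belongs to $\mathcal B(\omega,\eta)$.

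Changing one $\alpha_i$ gives divergence at most $C\varepsilon^2h(1+T/\ell)\le C$. Take $\alpha$ uniformly at random and apply the two-point bound on each interval $[jh,(j+1)h]\subset[0,H]$, conditionally on the other coordinates of $\alpha$. Each interval contributes at least $c\varepsilon h$ to the expected integrated error. Hence $R_1\ge ce(T)$.

(ii) For $0\le\theta\le1$ the function $\lambda^\theta(t)=M/2+c_0\cos(2\pi(1+\theta)t)$ has period at most $1$ and belongs to the class. We have
$$|\lambda^\theta(t)-\lambda^0(t)|=2c_0|\sin\pi\theta t|\,|\sin\pi(2+\theta)t|.$$
So for small $\theta$,
$$\|\lambda^\theta-\lambda^0\|_{1,H}\ge cc_0\min(1,\theta H), \tag{2.13}$$
and the divergence is at most $C\theta^2T^3$. Taking $\theta=T^{-3/2}$ gives $R_1\ge c\min(1,HT^{-3/2})$.

(iii) Put $\theta=\eta(T)/T$ and $P=\lceil4T\rceil/(1+\theta)\in[2T,5T]$. Fix a smooth $1$-periodic function $w$ with $w(x)=x$ on $[0,1/2]$, and let
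$$\lambda^*(t)=M/2+c_0\cos\big(2\pi[(1+\theta)t-\theta Pw(t/P)]\big).$$
This function has period $P$, and its $q$-th derivative is bounded by $Cc_0$. It differs from $\lambda^\theta$ by at most $Cc_0\eta(T)$. Hence $\eta_{\lambda^*}\le Cc_0\eta(T)\le\eta(5T)$ on $[1,P]$, and $\lambda^*$ belongs to the class.

On $[0,T]$ we have $\lambda^*=\lambda^0$. By (2.13), the distance between these two functions is at least $c\min(1,H\eta(T)/T)$ once $H/T$ exceeds a large constant. For smaller $H/T$ the required bound follows from (i), since $e(T)\ge\min(1,\eta(T))$. ∎

Reading off (1.3), we obtain the following.

COROLLARY 2.5. *Assume* (A.1)–(A.3), *and let $1\le p\le2$ and $H=H(T)\ge T$. Then $R_p(T,H)\to0$ if and only if $H=o(T^{3/2})$ and $H\eta(T)=o(T)$. If $\omega(h)=Lh^\beta$ and $\eta(\ell)=L\ell^{-1/D}$, with $0<\beta\le q$ and $L,D>0$, then $R_p$ has the order* (1.4).

Remark 2.6. In the power-law case the rate $T^{-1/(d+2)}$ is retained up to
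$$H=T^{\min(3/2,\,1+1/D)-1/(d+2)},$$
and this exponent always exceeds $1$. On the other hand, letting $H\to\infty$ in (2.13) shows that no estimator is uniformly consistent over $\mathcal B(\omega,\eta)$ in the norm of [11].

Remark 2.7. The sieve has $\exp(O(\log^2T))$ elements, and the constant in (2.7) is very large. We make no claim that the procedure is practical as it stands.

**3. Uniform estimation in point process models.** In this section $q=1$, $\omega(h)=Lh^\beta$ and $\eta(\ell)=L\ell^{-1/D}$, with $0<\beta\le1$ and $L,D>0$. As before, $d=D+1/\beta$. The estimator may now depend on these parameters, on $y_0$ and on the horizon.

THEOREM 3.1. *Assume* (A.1) *and* (A.2), *and let $H=T^\kappa$ with $\kappa\ge1$ fixed. For the above classes, as $T\to\infty$,*
$$R_\infty(T,H)\asymp\min\Big\{1,\ \Big(\frac{\log T}T\Big)^{1/(d+2)}+\Big(\frac{H^2}{T^3}\Big)^{1/(d+2)}+\frac H{T^{1+1/D}}\Big\}.$$

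Put $\varepsilon=(\log T/T)^{1/(d+2)}$. Both $\eta(U/2)$ and $\omega(b)$ are $o(\varepsilon)$. To obtain the right power of the logarithm we need a different family of kernels.

A *progression of rank $r$* is a set $\{a_0+\sum_{i=1}^rn_ia_i:\ n_i\in\mathbb Z,\ 0\le n_i\le l_i\}$. We use Ruzsa's form of Freiman's theorem ([17]; see also [20], Chapter 5): *if $A\subset\mathbb Z$ is finite and $|A+A|\le K|A|$, then $A+A-A-A$ contains a progression of rank at most $r(K)$ with at least $c(K)|A|$ elements, where $c(K)>0$.* Put $r_0=r(8^{d+1})$.

Let $X=X_0+X_1+X_2$ have independent summands with values in $\Gamma\cap[-U,U]$. Here $X_0$ is uniform on a progression of rank at most $r_0$, and $X_1$, $X_2$ are each uniform on a list of $n$ points. Let $X'$ be an independent copy of $X$. Denote by $\mathcal K_n$ the set of all laws of $X-X'-s$, $s\in\Gamma\cap[0,U]$, that arise in this way and are supported in $[-2U,-b]$. Then $|\mathcal K_n|\le T^{Cn}$.

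LEMMA 3.2. *There is a constant $C_1$ such that for every $\lambda\in\mathcal B(\omega,\eta)$ one can find $n\le T$ and $\mu\in\mathcal K_n$, supported in $\{\rho\le9\varepsilon\}$, with*
$$b^{-1}\max_\tau\mu(\tau)\le C_1\varepsilon^2/(n\log T). \tag{3.1}$$

Proof. Let $0<\delta\le1$. Every real number differs by a $\delta/4$-almost period from a point of $[0,C\delta^{-D}]$. Cutting this interval into pieces of length $c\delta^{1/\beta}$ splits the line into at most $C\delta^{-d}$ classes, within each of which $\rho(x-y)\le\delta$. Take the class containing the most points of $\Gamma\cap[0,x)$ and subtract the least of these points. This gives
$$|\{\tau\in\Gamma\cap[0,x):\rho(\tau)\le\delta\}|\ge c\delta^dx/b\qquad(x>0). \tag{3.2}$$

Let $A_j=\{\tau\in\Gamma:|\tau|\le2^{-j}U/50,\ \rho(\tau)\le2^{-j}\varepsilon\}$. By (3.2), $|A_j|\ge2^{-j(d+1)}n_*$, where $n_*=c\varepsilon^dU/b$. Put $Q=|A_0|/n_*$, so that $1\le Q\le C\varepsilon^{-d}$.

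Let $j\ge0$ be the first index with $|A_j|\le8^{d+1}|A_{j+1}|$. Then
$$2^{-j(d+1)}n_*\le|A_j|\le8^{-j(d+1)}Qn_*.$$
Hence $2^{j(d+1)}\le\sqrt Q$ and $|A_{j+1}|\ge cn_*/\sqrt Q$. Since $A_{j+1}+A_{j+1}\subset A_j$, Ruzsa's theorem gives a progression $P$ of rank at most $r_0$ with $|P|\ge cn_*/\sqrt Q$. On $P$ we have $|\tau|\le U/25$ and $\rho\le2\varepsilon$.

Take $X_0$ uniform on $P$ and $n=\lceil\sqrt Q\rceil$. Draw the entries of both lists independently and uniformly from $A_0$. With probability $n^{-2}$ the variables $X$ and $X'$ use the same positions in both lists. Otherwise $X-X'$ contains an independent summand uniform on $A_0$. So for some choice of the lists,
$$\Pr(X=X')\le\frac1{n^2|P|}+\frac1{|A_0|}\le\frac C{nn_*}.$$
By the Cauchy–Schwarz inequality, no atom of $X-X'$ exceeds $\Pr(X=X')$. Since $\varepsilon^{-d}/T=\varepsilon^2/\log T$, this gives (3.1).

Finally, $|X-X'|<U/4$ and $\rho(X-X')\le8\varepsilon$. It remains to choose $s\in\Gamma\cap[U/2,U]$ with $\rho(s)\le\varepsilon$. ∎

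Proof of Theorem 3.1. *Estimation on $I$.* For each $n\le T$, each $\mu\in\mathcal K_n$ satisfying (3.1), and each $t\in\Gamma\cap[2U,6U]$, form the probability density
$$\psi=b^{-1}\sum_\tau\mu(\tau)1_{[t+\tau,t+\tau+b)}.$$
Let $v$ be the right side of (3.1), so that $\int\psi^2\le\sup\psi\le v$. Applying (2.1) to $\pm\varepsilon\psi/v$ gives
$$P(|\xi(\psi)|>C_2\varepsilon)\le2T^{-(C_2-C)n/C_1}.$$
For large $C_2$, all these $\psi$ therefore satisfy $|\xi(\psi)|\le C_2\varepsilon$ on an event $E_0$ of probability at least $1-1/T$. The complement of $E_0$ contributes $O(1/T)$ to the risk.

By the Arzelà–Ascoli theorem, the class contains a finite $\varepsilon$-net for the uniform norm on $[0,6U]$. Let $f$ minimize $\max_\psi|\int\psi\,dZ-\int\psi f|$ over this net. Put $w=f-\lambda$ and $(\mu w)(t)=\sum_\tau\mu(\tau)w(t+\tau)$. On $E_0$ we have $|\mu w|\le C\varepsilon$ on $[2U,6U]$ for every $\mu$ considered above.

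Let $\mu$ and $\mu'$ be the measures that Lemma 3.2 gives for $\lambda$ and for $f$. As in Goldenshluger and Lepski [5], we use the fact that convolutions commute:
$$w=\mu w+\mu'w-\mu\mu'w+(1-\mu)(1-\mu')f-(1-\mu')(1-\mu)\lambda.$$
Every term on the right is $O(\varepsilon)$ on $I$. Thus $\sup_I|f-\lambda|\le C\varepsilon$ on $E_0$.

*Extrapolation.* Use (2.3) with this $f$. On $E_0$ the error is at most
$$C\varepsilon+\max_{|j|\le CH/T}\rho(j\hat\tau).$$
Put $\tilde\rho(s)=\sup_J|f(\cdot+s)-f|$ for $0\le s\le U$. Any point can be moved into $J$ by an $\eta(U)$-almost period, so $|\tilde\rho-\rho|\le C\varepsilon$ on $E_0$. If $\kappa=1$, it suffices to let $\hat\tau$ minimize $\tilde\rho$ on $\Gamma\cap[U/2,U]$. If $\kappa\ge3/2$, the upper bound is trivial.

Let $1<\kappa<3/2$ and $\varepsilon_1=(H^2/T^3)^{1/(d+2)}$, so that $\varepsilon=o(\varepsilon_1)$ and $\varepsilon_1\to0$. Let $\varphi$ be the uniform density on the union of the cells $[4U+s,4U+s+b)\subset J$ with $\tilde\rho(s)\le\varepsilon_1$. By (3.2), on $E_0$ this union has length at least $\sigma^{-2}:=c\varepsilon_1^dU$. Whenever it is shorter, use the uniform density on $J$ instead.

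Then $\int\varphi^2\le\sup\varphi\le\sigma^2$ and $\sigma\asymp\varepsilon_1T/H$. So Lemma 2.3 applies with $\Phi=\{\varphi\}$ and $\gamma=(\kappa-1)/3$. On $E_0$ we have $|g_\varphi(x)-\lambda(4U+x)|\le2\varepsilon_1$ for all $x$, whence $\rho\le\rho_\Phi+4\varepsilon_1$. By (2.4) the risk is at most $C(\varepsilon_1+H\eta(T)/T)$.

*Lower bound.* Theorem 2.4 supplies the third term and the case $\kappa\ge3/2$. For the first term use the functions (2.12) with $h\asymp\varepsilon^{1/\beta}$, $\ell\asymp\varepsilon^{-D}$ and exactly one nonzero $\alpha_i$. Their number is of order $\varepsilon^{-d}$, and their mutual distances equal $c_0\varepsilon$. Their divergences are at most $Cc_0^2\varepsilon^{d+2}T=Cc_0^2\log T$. For small $c_0$, Fano's inequality ([21], Chapter 2) gives $R_\infty\ge c\varepsilon$.

For the second term let $1\le\kappa<3/2$, and take one such function $\lambda$ with $\varepsilon_1$ in place of $\varepsilon$. Compare it with $\lambda((1+2h/H)t)$, which also belongs to the class for small $c_0$. Here $h=o(\ell)$ and $\ell=o(T)$. On $[H/2,H]$ the displacement of the argument lies between $h$ and $2h$, so the uniform distance is $c_0\varepsilon_1$. On $[0,T]$ the difference is at most $C\varepsilon_1T/H$ and vanishes outside a set of length $CTh/\ell$. By (2.11) the divergence is at most $C\varepsilon_1^{d+2}T^3/H^2=C$. Hence $R_\infty\ge c\varepsilon_1$. ∎

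**4. Minimax estimation in diffusion models.** Now let $X$ be a strong solution of (1.2). We allow $|\lambda|\le M$, both in Theorem 2.1 and in the definition of $\mathcal B(\omega,\eta)$, and we truncate (2.2) to $[-M,M]$. The assumptions are:

(B.1) $|a(t,X)|\ge a_0$ for all $t$, where $a_0>0$ is a constant.

(B.2) The likelihood ratios are given by Girsanov's formula, and $\mathrm E_\lambda a^2(t,X)$ is bounded uniformly in $t$ and $|\lambda|\le M$.

THEOREM 4.1. *Theorems* 2.1, 2.4 *and* 3.1 *and Corollary* 2.5 *hold in the model* (1.2), *with* (B.1), (B.2) *and $a_0$ in place of* (A.1), (A.2) *and $y_0$, and with $Z(t)=\int_0^tdX(s)/a(s,X)$.*

Proof. Here $\xi(\psi)=\int(\psi/a)\,dW$ has quadratic variation at most $a_0^{-2}\int\psi^2$. The Itô isometry and the exponential supermartingale give (2.1). The upper bounds used nothing else about the model, and their estimates remain valid for $|\lambda|\le M$.

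Under (B.2) the divergence equals $\frac12\mathrm E_\lambda\int_0^T(\lambda-\lambda')^2a^2\,dt$. So it obeys the bound in (2.11), which is all that the lower bounds require. ∎

Remark 4.2. Conditions (A.1) and (B.1) exclude an exposure that vanishes part of the time, and also the case $a(t,X)=X(t)$. We do not know whether (1.3) remains valid under only the mixing and moment conditions of [11].
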